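# TRAINING THROUGH THE SOFTMAX BOTTLENECK RECOVERS THE MOST LIKELY TOKENS AT A SQUARE-ROOT RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model maps a $d$-dimensional embedding linearly to $N \gg d$ logits. Recent work shows that, despite this *softmax bottleneck*, suitable embeddings can give the top-$m$ tokens prescribed probabilities. Training, however, does not look for these embeddings. It minimizes cross-entropy over the whole vocabulary. We determine how accurate the top-$m$ probabilities are at the minimum, with no assumption on the language. When the output projection matrix is trained, the worst-case error at a typical width has order $\sqrt{m\log(N/d)/d}$, and we prove matching upper and lower bounds. When the matrix is frozen at a random initialization, the error is only $O(m\log N/d)$, which is essentially the best possible for any matrix. Training the matrix can therefore make the most likely tokens much less accurate. We also extend the square-root upper bound to every width and every local minimum, provided the logits are of moderate size or are penalized.

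## 1 Introduction

The last layer of a large language model (LLM) multiplies an embedding by an *output projection matrix* (OPM) and applies softmax. Because the embedding is much shorter than the vocabulary, almost all next-token distributions are out of reach [20]. Basri and Jacobs [1] argued that this may matter little, since decoding uses only the most likely tokens. They showed that even a random OPM can give $m$ chosen tokens any probabilities with sum close to 1, for large $m$. They left open what the bottleneck does at training time.

That question is different from expressiveness. A model that cannot represent the true distributions must put its error somewhere, and cross-entropy decides where. Every dimension spent on likely tokens could have been spent on the tail, whose log probabilities may have full rank. The optimal loss can be large, so bounds on the loss do not show that the likely tokens are accurate.

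We therefore ask the following. Given an arbitrary language, does minimizing cross-entropy produce accurate probabilities for the top-$m$ tokens? How wide must the embedding be? And does it help to train the OPM?

We first freeze the OPM at a Gaussian initialization and train only the embeddings. We show that every token probability is then correct to within $O(\log N/d)$. Apart from replacing $\log N$ by $\log(N/d)$, no OPM has a better guarantee.

We then train the OPM as well. For every language and most widths, the total error on any $m$ tokens is $O(\sqrt{m\log(N/d)/d})$. For example, take the Llama2 vocabulary of 32,000 tokens and widths between 4,096 and 8,191. The largest error in any token probability is at most 0.032, on average over contexts and widths, whatever the language.

Our main lower bound shows that this rate is exact in $m$, $d$ and $N$. There are languages whose top probabilities can be expressed exactly in $O(m)$ dimensions, yet at most widths every global minimizer misses them by this amount. In particular, resolving single probabilities to within $1/m$ takes width of order $m^2\log(N/d)$ with a trained OPM, while $O(m\log N)$ suffices with a frozen one.

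Finally, we consider local minima. We bound their error, at every width, by the mean squared logit. A penalty on this quantity gives a guarantee that holds for every language, width and local minimum.

Our primary contribution is thus a sharp answer to the training-time question. Cross-entropy does recover the most likely tokens through the bottleneck, but learning the OPM slows the worst-case rate from linear to square-root.

## 2 Prior Work

[20] introduced the softmax bottleneck, and [5] exhibited sets of words that it prevents from being jointly most likely. [1] studied the top-$m$ probabilities, analyzing random OPMs and showing that width about $2m$ is necessary and sufficient to rank any $m$ tokens first. [22] obtains the threshold $2m$ for sparse distributions from neighborly polytopes, and a robust version with an extra logarithm. These results show that good embeddings exist. They do not say what training selects when the tail cannot be fitted.

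[10] observes that an optimal embedding matches the moments of the true distribution, and uses this for truncation sampling. [12] argues that the OPM also compresses gradients harmfully. [21] describes the geometry of trained logits for sparse targets, and [15, 9] study how loss scales with width in specific data models. [14] finds experimentally that classifier layers can often be frozen. We know of no earlier bound on the trained top-$m$ probabilities that holds for arbitrary languages.

Moment matching makes the OPM a linear sketch. A random sketch with a purpose-built decoder estimates probabilities to within $O(\log N/d)$ [6], and we show that softmax with cross-entropy does the same. Lower bounds for sketches and sparse recovery [11, 7] concern worst-case inputs to a given sketch. In our lower bound for trained OPMs, the matrix is chosen after the language, and a much narrower matrix would be exact on the top tokens. The error comes from the preferences of the loss.

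We borrow several techniques. The telescoping over widths in Section 5.1 follows [3], where loss minimization is shown to give multicalibration at all but a few network sizes. The perturbation in Section 6 is related to [13, 16], which bound residuals and suboptimality at second-order points of low-rank factorizations. Section 4.1 uses the cone argument of sparse regression [2] and a leave-one-out argument in the spirit of [8]. Lemma 1 combines the method of mixtures [18] with a shrinking argument like that of [4].

## 3 Preliminaries

A *language* is a finite set of contexts $c$, with a probability distribution on them and a next-token distribution $\mathbf p_c\in\mathbb R^N$ for each. A *model of width $d$* consists of an $N\times d$ matrix $A$ with rows $\mathbf a_i$, a bias $\mathbf b\in\mathbb R^N$, and an embedding $\mathbf x_c\in\mathbb R^d$ for each context. As in [1], the embeddings are free, which isolates the effect of the last layer. The output and loss are

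$$\mathbf q_c=\operatorname{softmax}(A\mathbf x_c+\mathbf b),\qquad \mathcal L=\mathbb E\,\mathrm{KL}(\mathbf p_c\|\mathbf q_c).$$

The loss differs from cross-entropy by a constant. Its infimum at width $d$ is $\mathcal L^*(d)$.

With $\mathbf r_c=\mathbf p_c-\mathbf q_c$, the *top-$m$ error* is

$$\mathrm{err}_m=\mathbb E\max_{|T|\le m}\sum_{i\in T}|r_{c,i}|\ \le\ \sqrt m\;\mathbb E\|\mathbf r_c\|_2. \tag{1}$$

The maximum covers both the true top-$m$ tokens and those of the model. It also controls decoding. Suppose a sampler keeps a set $T$ of at most $m$ tokens, with model probability at least $0.9$. Its distribution is then within average total variation $\mathrm{err}_m/0.9$ of the true distribution conditioned on $T$.

Throughout, $N\ge2$ and $1\le d\le N$. Logarithms are natural unless marked, and $C$ denotes a large absolute constant that may change between statements.

## 4 Random Matrices

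In this section $A$ is fixed. Section 4.1 bounds the error for a Gaussian matrix. Section 4.2 gives a lower bound for all matrices, through a capacity lemma that we will use again.

### 4.1 Fitting the top-$m$ probabilities

We bound the norm of the embedding, as a final normalization layer does. When $A$ is trained, such a bound is no restriction, because $A$ can be rescaled. So the training problems here and in Section 5 differ only in whether the output layer is learned.

**Proposition 1.** *Let $A$ have i.i.d. standard normal entries, and fix any distribution $\mathbf p$. Let $\mathbf x^*$ minimize $\mathrm{KL}(\mathbf p\|\operatorname{softmax}(A\mathbf x))$ over $\|\mathbf x\|^2\le\log N$, with output $\mathbf q$. Then, with probability at least $1-C/N$,*

$$\|\mathbf p-\mathbf q\|_\infty\le C\,\frac{\log N}{d}.$$

Averaging over contexts gives the corollary:

**Corollary 1.** *For every language, this frozen OPM achieves $\mathbb E_A\,\mathrm{err}_m\le Cm\log N/d$.*

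*Proof.* Write $\ell=\log N$. We may assume $d/\ell$ exceeds a large constant, since otherwise the claim is trivial. Then the following hold with probability $1-C/N$.

- (a) $\|A^T\mathbf r\|_2\ge\frac14\sqrt d\,\|\mathbf r\|_2-9\sqrt\ell\,\|\mathbf r\|_1$ for all $\mathbf r\in\mathbb R^N$. This is Theorem 1 of [17].
- (b) $\|A_H\|\le\sqrt d+4\sqrt{|H|\ell}$ for every set $H$ of rows. This follows by a union bound from the standard estimate $P(\|A_H\|>\sqrt d+\sqrt{|H|}+t)\le e^{-t^2/2}$. In particular, $\|\mathbf a_j\|^2\le2d$.
- (c) The mean of any $N-1$ rows has norm at most 2, by a $\chi^2$ tail bound.

Let $\mathbf r=\mathbf p-\mathbf q$, $Z=\sum_je^{\mathbf a_j^T\mathbf x^*}$ and $B=200$.

*Case 1: $\log Z>B\ell$.* We show that the fit is almost exact. Let $H=\{j:q_j\ge N^{-4}\}$. Every logit in $H$ is at least $(B-4)\ell$, so (b) and $\|\mathbf x^*\|\le\sqrt\ell$ give

$$(B-8)\sqrt{|H|\ell}\le\sqrt d. \tag{2}$$

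Optimality gives $A^T\mathbf r=\lambda\mathbf x^*$, where $\lambda\ge0$, and $\lambda=0$ unless $\|\mathbf x^*\|^2=\ell$. Hence $\|A^T\mathbf r\|_2=\lambda\sqrt\ell$ and $\lambda\ell=\sum_jr_j\log q_j$. A term of this sum is at most $4\ell|r_j|$ for $j\in H$, and at most $-4\ell|r_j|+8\ell N^{-4}$ otherwise. Therefore

$$\lambda+4\|\mathbf r_{H^c}\|_1\le4\|\mathbf r_H\|_1+8N^{-3}.$$

Combining this with (a),

$$\tfrac14\sqrt d\,\|\mathbf r\|_2\le\sqrt\ell\,(\lambda+9\|\mathbf r\|_1)\le22\sqrt{|H|\ell}\,\|\mathbf r\|_2+26\sqrt\ell\,N^{-3}.$$

By (2), the first term on the right is at most $\frac18\sqrt d\|\mathbf r\|_2$. So $\|\mathbf r\|_2\le CN^{-3}$.

*Moving one logit cheaply.* Before treating the second case, we fix a token $i$ and condition on the other rows, assuming their squared norms are at most $2d$. Define the convex functions

$$\Lambda(\mathbf x)=\log\sum_{j\ne i}e^{\mathbf a_j^T\mathbf x},\qquad\Phi(\mathbf x)=\sum_{j\ne i}p_j\big(\Lambda(\mathbf x)-\mathbf a_j^T\mathbf x\big)\ge0.$$

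Both are at most $\ell$ at the origin. Let $\mathbf x^0$ minimize $\Phi$ on $\mathcal K=\{\|\mathbf x\|^2\le\ell,\ \Lambda(\mathbf x)\le B\ell\}$. Put

$$s=\frac{16B\ell}{d},\qquad\eta=\frac{4s^2d}{\ell}\le\frac12,\qquad\tau=2\eta,$$

and let $\mathcal C=\{\mathbf x\in\mathcal K:\Phi(\mathbf x)\le\Phi(\mathbf x^0)+\tau\ell\}$. Note that $1/N\le\tau\le C\ell/d$, and that $\mathcal C$ does not depend on $\mathbf a_i$. We claim that, with probability at least $1-2N^{-3}$,

$$\max_{\mathcal C}\mathbf a_i^T\mathbf x\ge2B\ell\qquad\text{and}\qquad\min_{\mathcal C}\mathbf a_i^T\mathbf x\le-2B\ell. \tag{3}$$

Let $\mathbf q^0$ be the softmax over $j\neq i$ at $\mathbf x^0$. Let $\Pi$ project onto the orthogonal complement of $\mathbf x^0$, $\sum_{j\ne i}q^0_j\mathbf a_j$ and $\sum_{j\ne i}p_j\mathbf a_j$, and set $\boldsymbol\delta=s\Pi\mathbf a_i$. By Jensen's inequality,

$$\Delta=\Lambda(\mathbf x^0+\boldsymbol\delta)-\Lambda(\mathbf x^0)=\log\sum_{j\ne i}q^0_je^{\mathbf a_j^T\boldsymbol\delta}$$

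satisfies $\Delta\ge0$ and $\mathbb E\Delta\le s^2d$. So, with probability at least $1/2$,

$$\Delta\le\eta\ell,\qquad d/2\le\|\Pi\mathbf a_i\|^2\le2d,\qquad\mathbf a_i^T\mathbf x^0\ge-3\sqrt\ell.$$

On this event, take $\mathbf x'=(1-\eta)(\mathbf x^0+\boldsymbol\delta)$. Then $\|\mathbf x'\|^2\le(1-\eta)^2(1+\eta)\ell\le\ell$. Since $\Phi(\mathbf x^0+\boldsymbol\delta)\le\Phi(\mathbf x^0)+\Delta$, convexity gives

$$\Lambda(\mathbf x')\le(1-\eta)(B+\eta)\ell+\eta\ell\le B\ell,\qquad\Phi(\mathbf x')\le\Phi(\mathbf x^0)+2\eta\ell.$$

Thus $\mathbf x'\in\mathcal C$, and $\mathbf a_i^T\mathbf x'\ge\frac12(8B\ell-3\sqrt\ell)\ge3B\ell$. The maximum in (3) therefore has median at least $3B\ell$. It is a $\sqrt\ell$-Lipschitz function of $\mathbf a_i$, so Gaussian concentration and symmetry prove (3). By a union bound, we may assume (3) for all $i$.

*Case 2: $\log Z\le B\ell$.* Fix $i$, and note that $\mathbf x^*\in\mathcal K$. The pair $(\mathbf x,\kappa)=(\mathbf x^*,-\log Z)$ minimizes the convex function

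$$\sum_j\big(e^{\mathbf a_j^T\mathbf x+\kappa}-p_j(\mathbf a_j^T\mathbf x+\kappa)\big)$$

over $\|\mathbf x\|^2\le\ell$ and $\kappa\in\mathbb R$. It remains a minimizer if we replace term $i$ by its linearization $-r_i(\mathbf a_i^T\mathbf x+\kappa)$. Write $u=\Lambda(\mathbf x)+\kappa$, and let $o(\mathbf x)=\mathbf a_i^T\mathbf x-\Lambda(\mathbf x)$ be the log odds of token $i$. The new objective is

$$e^u-(1-p_i+r_i)u+\Phi(\mathbf x)-r_i\,o(\mathbf x).$$

Comparing points with the same $u$, we obtain for every $\mathbf x'\in\mathcal C$

$$r_i\big(o(\mathbf x')-o(\mathbf x^*)\big)\le\Phi(\mathbf x')-\Phi(\mathbf x^*)\le\tau\ell. \tag{4}$$

On $\mathcal K$ we have $-2\ell\le\Lambda\le B\ell$, using (c) for the lower bound. So by (3), $\mathcal C$ contains a point with $o\ge2\ell$ and a point with $o\le-2\ell$. If $r_i>\tau$, then $q_i<1-\tau$ and $o(\mathbf x^*)<\ell$. If $r_i<-\tau$, then $q_i>\tau$ and $o(\mathbf x^*)>-\ell$. Each possibility contradicts (4), so $|r_i|\le\tau$. $\square$

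### 4.2 A limit for every matrix

Define the *sparse language* as follows. There are $K$ blocks of $n=2^L$ tokens $(j,s)$. A context is a uniformly random $v\in[n]^K$, which marks the tokens $S_v=\{(j,v_j):j\in[K]\}$. The distribution $\mathbf p_v$ spreads half its mass evenly over $S_v$ and half evenly over all $Kn$ tokens.

We call $\sum_ip_i\log(Kn\,q_i)$ the *gain* of a prediction $\mathbf q$. It is the cross-entropy saved relative to a uniform guess. The next lemma says that each dimension buys a gain of only about $1/K$, however large the weights are.

**Lemma 1.** *For any $A$ and $\mathbf b$ of width $w$, with output $\mathbf q(\mathbf x)$,*

$$\mathbb E_v\sup_{\mathbf x}\sum_ip_{v,i}\log\big(Kn\,q_i(\mathbf x)\big)\le\frac{(w+1)\log2}{K}.$$

*Proof.* Append the bias to each row, so that the logits are $y_{j,s}=\tilde{\mathbf a}_{j,s}^T\theta$ with $\theta\in\mathbb R^{w+1}$. Let bars denote averages within a block, and put

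$$X=\sum_j(\tilde{\mathbf a}_{j,v_j}-\bar{\mathbf a}_j),\qquad\Psi(\theta)=\log\mathbb Ee^{\theta^TX}=\sum_j\Big(\log\frac1n\sum_se^{y_{j,s}}-\bar y_j\Big).$$

By concavity of the logarithm, the gain satisfies

$$\frac1{2K}\sum_j(\bar y_j+y_{j,v_j})-\log\frac1{Kn}\sum_{j,s}e^{y_{j,s}}\le\frac1K\Big(\tfrac12\theta^TX-\Psi(\theta)\Big).$$

We may restrict $\theta$ to the span of the values of $X$. Since $\mathbb EX=0$, the function $\Psi$ grows at least linearly there. So $e^{-\Psi}$ can be normalized to a probability density $e^{-\Psi}/J$, with some mean $\bar\theta$. The random variable

$$W=J^{-1}\int e^{u^TX-2\Psi(u)}du$$

has mean 1. For any $\theta$, substitute $u=(\theta+u')/2$ and use $2\Psi(u)\le\Psi(\theta)+\Psi(u')$. Jensen's inequality in $u'$ then gives

$$\log W\ge-(w+1)\log2+\tfrac12\theta^TX-\Psi(\theta)+\tfrac12\bar\theta^TX.$$

Take the supremum over $\theta$ and then the expectation, using $\mathbb E\log W\le0$ and $\mathbb EX=0$. $\square$

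**Proposition 2.** *Let $N\ge Cd$. There is a language on at most $N$ tokens with the following property. Every model of width $d$ whose loss cannot be lowered by multiplying all logits by a factor in $(0,1)$ has*

$$\mathrm{err}_m\ge\frac1C\min\Big\{1,\frac{m\log(N/d)}d\Big\}.$$

The hypothesis holds at every stationary point of $\mathcal L$. It also holds for any frozen $A$ with zero bias, when the embeddings are optimized over a ball about the origin.

*Proof.* Use the sparse language with $L=\lfloor\log_2(N/2d)\rfloor\ge8$ and $K=\lceil16d/L\rceil\le2d$. Differentiating in the factor gives $\mathbb E\sum_i(p_{v,i}-q_{v,i})\log q_{v,i}\ge0$. So the average divergence of $\mathbf q_v$ from uniform is at most the average gain. This divergence is at least $q_v(S_v)\log n-\log2$. By Lemma 1,

$$L\;\mathbb E\,q_v(S_v)\le\frac{d+1}K+1\le\frac L4.$$

Since $p_v(S_v)\ge1/2$, the average error on the $K$ marked tokens is at least $1/4$. Hence $\mathrm{err}_m\ge\frac14\min\{1,m/K\}$. $\square$

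## 5 Trained Matrices

We now minimize the loss over $A$, $\mathbf b$ and the embeddings together. The matrix then depends on the language, so the argument of Section 4.1 no longer applies.

### 5.1 An upper bound for every language

The idea is that an error on likely tokens can always be exploited by one additional random column. The total available improvement is bounded, so such errors cannot persist over many widths.

**Proposition 3.** *For every language, every model of width $w$ satisfies*

$$\mathbb E\|\mathbf p_c-\mathbf q_c\|_2^2\le2\big(\mathcal L-\mathcal L^*(w+1)\big).$$

We obtain the corollary:

**Corollary 2.** *For every language, at least 90% of the widths $w\in[d,2d)$ have the following property. Every model of width $w$ with $\mathcal L\le\mathcal L^*(w)+\eta$ satisfies, for all $m$,*

$$\mathrm{err}_m\le\sqrt{\frac{20\,m\log(2N/d)}{d}+2m\eta}.$$

*Proof.* Append a column $\mathbf g\in\{\pm1\}^N$ to $A$, and the coordinate $z_c=\mathbf g^T\mathbf r_c$ to $\mathbf x_c$. By Hoeffding's lemma, the loss at $c$ changes by

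$$\log\sum_iq_{c,i}e^{z_cg_i}-z_c\mathbf g^T\mathbf p_c\le-z_c\mathbf g^T\mathbf r_c+\tfrac12z_c^2=-\tfrac12z_c^2.$$

For uniformly random $\mathbf g$, the mean of $z_c^2$ is $\|\mathbf r_c\|_2^2$. This proves the proposition.

Next, divide the tokens into at most $d+1$ groups, each of size at most $\lceil N/(d+1)\rceil$. Width $d$ can approximate the group probabilities arbitrarily well while being uniform within each group. Therefore

$$\sum_{w=d}^{2d-1}\big(\mathcal L^*(w)-\mathcal L^*(w+1)\big)\le\mathcal L^*(d)\le\log\Big\lceil\frac N{d+1}\Big\rceil\le\log\frac{2N}d. \tag{5}$$

The terms are nonnegative, so Markov's inequality and (1) give the corollary. $\square$

For $N=32{,}000$ and $d=4{,}096$, averaging (5) gives the value $\sqrt{2\log 8/4096}<0.032$ quoted in the introduction.

### 5.2 A matching lower bound

Since a frozen matrix does quadratically better, one might suspect that Corollary 2 is loose. We show that it is tight for every $m$.

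**Proposition 4.** *Let $N\ge Cd$ and $m\ge1$. There is a language on at most $N$ tokens such that the loss attains its minimum at every width, and for at least 90% of the widths $w\in[d,2d)$, every global minimizer has*

$$\mathrm{err}_m\ge\frac1C\min\Big\{1,\sqrt{\frac{m\log(N/d)}d}\Big\}.$$

*This error occurs on a set of at most $\max\{m,C\}$ tokens that are the most likely ones in every context. A model of width at most $\max\{m,C\}$ gives their probabilities exactly.*

The difficulty is that we cannot describe the minimizers, and they might encode the likely tokens in dimensions that also serve the tail. We avoid describing them. We build a sequence of languages that gradually reveal the context of the sparse language, and add to each a set of likely tokens, its *head*. If a minimizer learns the head, we turn it into a better model of the next language in the sequence. By Lemma 1, this cannot happen often.

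*Proof.* Set $C_0=2^{21}$ and

$$L=\Big\lfloor\log_2\frac N{8C_0d}\Big\rfloor\ge2,\qquad M=\max\Big\{C_0,\min\big\{\lfloor m/2\rfloor,\lceil d/L\rceil\big\}\Big\},$$

$$k=4+\Big\lceil\frac{C_0d}{ML}\Big\rceil,\qquad n=2^L,\qquad T=\lfloor kL/4\rfloor.$$

We will use $N_0=Mkn$ tail tokens and $2M$ head tokens. Since $M\le C_0d$ and $Mk\le6C_0d$, the total is at most $N$.

*Step 1: Revealing a context one bit at a time.* Let $v$ be uniform in $[n]^k$. We construct $T$ random bits that depend on $v$. Given the string $\omega$ of the first $t<T$ bits, define a distribution on $[k]\times[n]$ by

$$\rho_\omega(j,s)=\frac1{2kn}+\frac{P(v_j=s\mid\omega)}{2k}.$$

For signs $\mathbf g\in\{\pm1\}^{k\times n}$, to be chosen depending only on $t$, let $Y=\sum_jg_{j,v_j}$. The next bit $\zeta\in\{\pm1\}$ records whether $Y$ is above or below its conditional median given $\omega$. We break ties randomly so that $\zeta$ is uniform given $\omega$. Then

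$$\rho_\omega=\tfrac12(\rho_{\omega,+}+\rho_{\omega,-}),\qquad\mathbf g^T\rho_{\omega,\zeta}=\mathbf g^T\rho_\omega+\zeta\,e(\omega), \tag{6}$$

where $e(\omega)=\mathbb E[\zeta Y\mid\omega]/(2k)\in[0,\frac12]$.

We claim that $\mathbf g$ can be chosen with

$$\mathbb E\,e(\omega)\ge\frac1{16\sqrt k}. \tag{7}$$

Let $v'$ be a conditionally independent copy of $v$ given $\omega$, with corresponding sum $Y'$. Let $D$ be the number of coordinates in which $v$ and $v'$ differ. Measuring entropy in bits,

$$kL-t\le H(v\mid\omega)=H(v\mid\omega,v')\le k+L\,\mathbb ED,$$

so $\mathbb ED\ge k/4$. Also, $\mathbb E[\zeta Y]$ is the mean distance of $Y$ from its conditional median, which is at least $\frac12\mathbb E|Y-Y'|$. For random $\mathbf g$, the difference $Y-Y'$ is a sum of $2D$ independent signs. By Khintchine's inequality with constant $1/\sqrt2$ [19], its mean absolute value is at least $\sqrt D\ge D/\sqrt k$. Hence some $\mathbf g$ has $\mathbb E[\zeta Y]\ge\sqrt k/8$, proving (7).

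*Step 2: The languages.* Take $M$ independent copies of Step 1, indexed by $\alpha$. For $0\le t\le T$, the *tail language* $\mathcal T_t$ has contexts $\boldsymbol\omega=(\omega^1,\dots,\omega^M)$, made of strings of length $t$. Its distribution $\mathbf p_{\boldsymbol\omega}$ gives token $(\alpha,j,s)$ probability $\rho_{\omega^\alpha}(j,s)/M$.

Let $G(w,t)$ be the supremum of the average gain on $\mathcal T_t$ at width $w$. The distribution $\mathbf p_{\boldsymbol\omega}$ is a conditional expectation of the sparse language with $K=Mk$ blocks, and gain is linear in the target. So Lemma 1 gives

$$0\le G(w,t)\le\frac{2d}{Mk}\qquad\text{for }w<2d. \tag{8}$$

For $t<T$, the language $\mathcal Q_t$ has contexts $(\boldsymbol\omega,\mathbf z)$, where $\mathbf z\in\{\pm1\}^M$ is uniform and independent of $\boldsymbol\omega$. The tail tokens have probabilities $\frac12\mathbf p_{\boldsymbol\omega}$. The head tokens $(\alpha,\sigma)$, with $\sigma=\pm1$, have probabilities

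$$\frac{1+\varepsilon\sigma z_\alpha}{4M},\qquad\text{where }\ \varepsilon=\varepsilon(\boldsymbol\omega)=\frac1{2M}\sum_\alpha e(\omega^\alpha)\le\frac14.$$

Each head token has probability at least $3/(16M)$, and each tail token at most $1/(8M)$. Width $M+1$ reproduces the head exactly, using one coordinate for each pair and one for the total head mass.

The minimum loss is attained. All probabilities are positive, so a bound on the loss bounds the centered logits. The tables of centered logits realizable at a given width are defined by a rank condition, and so form a closed set.

*Step 3: What optimality implies.* Fix a global minimizer for $\mathcal Q_t$ of width $w$. Let $\mathbf q^{\rm tail}$ and $\mathbf q^{\rm head}$ be its output conditioned on the tail and on the head. Write

$$u_{\alpha,\sigma}=\log(2Mq^{\rm head}_{\alpha,\sigma})=\bar u_\alpha+\sigma h_\alpha,$$

and define

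$$\Gamma=\mathbb E\sum_ip_{\boldsymbol\omega,i}\log(N_0q_i^{\rm tail}),\qquad U=\mathbb E\,\frac1M\sum_\alpha\bar u_\alpha,\qquad\Theta=\mathbb E\,\frac\varepsilon M\sum_\alpha z_\alpha h_\alpha.$$

By the chain rule, the cross-entropy of the minimizer is at least

$$\log2+\tfrac12\log(2MN_0)-\tfrac12(\Gamma+U+\Theta).$$

A competitor can use $w-1$ dimensions for any model of $\mathcal T_t$, use one more to keep the tail mass at $1/2$, and be uniform on the head. Its cross-entropy is the same expression with its tail gain in place of $\Gamma+U+\Theta$. Therefore

$$\Gamma+U+\Theta\ge G(w-1,t). \tag{9}$$

We can also multiply every $h_\alpha$ by a common factor, by rescaling the difference between the two rows, and the two biases, of each pair. The derivative of the loss in this factor must vanish, so

$$\mathbb E\sum_\alpha(q_{\alpha,+}-q_{\alpha,-})h_\alpha=\Theta/2.$$

Now $q_{\alpha,+}-q_{\alpha,-}=(q_{\alpha,+}+q_{\alpha,-})\tanh h_\alpha$, and $h\tanh h\ge\tanh^2h$. Hence $\Theta\ge0$, and Cauchy–Schwarz gives

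$$\mathbb E\sum_\alpha|q_{\alpha,+}-q_{\alpha,-}|\le\sqrt{\Theta/2}.$$

For the true probabilities, the corresponding sum is $\varepsilon/2$. With (7), this yields

$$\mathbb E\sum_{\alpha,\sigma}|r_{\alpha,\sigma}|\ge\frac1{64\sqrt k}-\sqrt{\Theta/2}. \tag{10}$$

*Step 4: Transferring the head to the tail.* We show that

$$G(w,t+1)\ge\Gamma+U+2\Theta. \tag{11}$$

Choose a uniformly random permutation $\pi$ of $[M]$ and independent uniform signs $\xi_\alpha$. Match each tail token $i=(\alpha,j,s)$ with the head token

$$\phi(i)=\big(\pi(\alpha),\ \xi_\alpha g_{j,s}\big).$$

Define a model of $\mathcal T_{t+1}$ with rows $\mathbf a_i+\mathbf a_{\phi(i)}$ and biases $b_i+b_{\phi(i)}$. At the context $(\boldsymbol\omega,\boldsymbol\zeta)$, it uses the minimizer's embedding of $(\boldsymbol\omega,\mathbf z)$, where $z_{\pi(\alpha)}=\xi_\alpha\zeta_\alpha$. This model has width $w$. With $\mathbf p'=\mathbf p_{\boldsymbol\omega,\boldsymbol\zeta}$, its gain at this context is

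$$\sum_ip'_i\log(N_0q^{\rm tail}_i)\;+\;\sum_ip'_iu_{\phi(i)}\;-\;\log\sum_iq_i^{\rm tail}e^{u_{\phi(i)}}. \tag{12}$$

The pair $(\boldsymbol\omega,\mathbf z)$ is distributed as a context of $\mathcal Q_t$ and is independent of $(\pi,\boldsymbol\xi)$. We condition on it and average each term of (12).

For the first term, $\boldsymbol\zeta$ is conditionally uniform. By (6), $\mathbf p'$ averages to $\mathbf p_{\boldsymbol\omega}$, so this term contributes $\Gamma$.

By (6), the second term equals

$$\frac1M\sum_\alpha\Big(\bar u_{\pi(\alpha)}+\xi_\alpha h_{\pi(\alpha)}\,\mathbf g^T\rho_{\omega^\alpha}+z_{\pi(\alpha)}h_{\pi(\alpha)}\,e(\omega^\alpha)\Big).$$

Averaging over $\boldsymbol\xi$ removes the middle part. Averaging over $\pi$ and the context then gives $U+2\Theta$.

For the third term, each $\phi(i)$ is a uniformly random head token, so $e^{u_{\phi(i)}}$ has mean 1. By Jensen's inequality, the subtracted logarithm has mean at most 0. Some choice of $(\pi,\boldsymbol\xi)$ is at least as good as the average, which proves (11).

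*Step 5: Counting.* By (9) and (11), every minimizer for $\mathcal Q_t$ of width $w$ satisfies

$$0\le\Theta\le\delta(w,t):=G(w,t+1)-G(w-1,t).$$

Sum $\delta$ over $d\le w<2d$ and $0\le t<T$. The sum telescopes along each diagonal $w-t=\text{const}$, and there are fewer than $d+T$ diagonals. By (8) and $T\ge kL/8$, the average of $\delta$ is at most

$$\frac{d+T}{dT}\cdot\frac{2d}{Mk}\le\frac2k\Big(\frac{8d}{MkL}+\frac1M\Big)\le\frac{18}{C_0k}.$$

Choose $t$ for which the average over $w$ obeys this bound. Our language is $\mathcal Q_t$. For at least 90% of the widths,

$$\delta(w,t)\le\frac{180}{C_0k}\le\frac{2^{-13}}k.$$

At these widths, (10) shows that every minimizer has head error at least $1/(128\sqrt k)$.

Finally, $2M\le\max\{m,2C_0\}$, so $\mathrm{err}_m$ is at least a $1/(2C_0)$ fraction of the head error. Our parameters satisfy $1/k\ge C^{-1}\min\{1,m\log(N/d)/d\}$, which completes the proof. $\square$

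Corollary 2 and Proposition 4 determine the worst-case error at a typical width, up to a constant factor. The comparison with Corollary 1 holds on one and the same language. For example, when $N=d^2$ and $m=1$, the frozen model has error $O(\log d/d)$. At most widths, every optimally trained model has error $\Omega(\sqrt{\log d/d})$, although its loss is at least as good.

## 6 Local Minima

Corollary 2 needs near-global optimization and allows exceptional widths. We can remove both restrictions when the logits are not too large.

Let $\boldsymbol\mu=\mathbb E\,\mathbf p_c$ be the token frequencies, and let $\nu_i=\min\{\mu_i,2/d\}$. Define the mean squared logit

$$V=\mathbb E\sum_i\nu_i(\mathbf a_i^T\mathbf x_c)^2.$$

A *second-order point* of an objective has zero gradient and positive semidefinite Hessian. Every local minimum is such a point. The proof below replaces the new column of Proposition 3 by the least used direction of the existing embedding.

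**Proposition 5.** *For every language, every width $d$ and every $\lambda\ge0$, each second-order point of $\mathcal L+\lambda V$ satisfies*

$$\mathbb E\|\mathbf p_c-\mathbf q_c\|_2\le(2+6\lambda)\sqrt{2V/d}\qquad\text{and}\qquad2\lambda V\le\log N.$$

Taking $\lambda=1/3$ gives the corollary:

**Corollary 3.** *For every language and width, each local minimum of $\mathcal L+V/3$ has $\mathrm{err}_m\le7\sqrt{m\log N/d}$ for all $m$.*

*Proof.* Stationarity in $\mathbf b$ gives $\mathbb E\,\mathbf q_c=\boldsymbol\mu$. Stationarity under scaling of $A$ then gives

$$2\lambda V=\mathbb E\,\mathbf r_c^TA\mathbf x_c=\mathbb E\,\mathbf r_c^T\log\mathbf q_c\le-\mathbb E\,\mathbf q_c^T\log\mathbf q_c\le\log N.$$

Let $\Sigma=\mathbb E\,\mathbf x_c\mathbf x_c^T+\kappa I$ for $\kappa>0$, and let $F=\sum_i\nu_i\mathbf a_i\mathbf a_i^T$. Fewer than $d/2$ tokens have $\mu_i>2/d$. So the space $\mathcal U$ orthogonal to their rows has dimension at least $d/2$. Choose a unit vector $\mathbf e\in\Sigma^{-1/2}\mathcal U$ with

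$$\beta:=\mathbf e^T\Sigma^{1/2}F\Sigma^{1/2}\mathbf e\le2\operatorname{tr}(\Sigma F)/d.$$

Put $\mathbf w=\Sigma^{-1/2}\mathbf e$ and $\mathbf w'=\Sigma^{1/2}\mathbf e\in\mathcal U$. Then

$$\mathbf w^T\mathbf w'=1,\qquad\mathbb E(\mathbf w^T\mathbf x_c)^2\le1,\qquad\sum_i\mu_i(\mathbf a_i^T\mathbf w')^2=\beta.$$

Take any vectors $\mathbf t_c\in\mathbb R^N$ of norm at most 1, signs $\mathbf g\in\{\pm1\}^N$ and $\gamma>0$, and set $z_c=\gamma\mathbf g^T\mathbf t_c$. Perturb $A$ to $A+s\mathbf g\mathbf w^T$ and $\mathbf x_c$ to $\mathbf x_c+sz_c\mathbf w'$. The logits change by $s\mathbf u_c+s^2z_c\mathbf g$, where $\mathbf u_c=(\mathbf w^T\mathbf x_c)\mathbf g+z_cA\mathbf w'$.

Write $\tilde r_{c,i}=r_{c,i}-2\lambda\nu_i\mathbf a_i^T\mathbf x_c$. The second derivative of the objective in $s$ is nonnegative, so

$$2\,\mathbb E\,z_c\mathbf g^T\tilde{\mathbf r}_c\le\mathbb E\sum_i(q_{c,i}+2\lambda\nu_i)u_{c,i}^2.$$

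Use $u_{c,i}^2\le2(\mathbf w^T\mathbf x_c)^2+2z_c^2(\mathbf a_i^T\mathbf w')^2$ and average over uniform $\mathbf g$. We obtain

$$\gamma\,\mathbb E\,\mathbf t_c^T\tilde{\mathbf r}_c\le(1+2\lambda)(1+\gamma^2\beta).$$

Optimizing $\gamma$ and letting $\kappa\to0$ gives $\mathbb E\,\mathbf t_c^T\tilde{\mathbf r}_c\le(2+4\lambda)\sqrt{2V/d}$. Since $\nu_i\le2/d$, we also have $\mathbb E\|\mathbf r_c-\tilde{\mathbf r}_c\|_2\le2\lambda\sqrt{2V/d}$. Choosing $\mathbf t_c$ to be a unit vector along $\mathbf r_c$ finishes the proof. $\square$

The proof also applies to restricted embeddings. Suppose $\mathbf x_c=W\varphi(c)$, where $\varphi$ is any network and $W$ is trained. Then the same bound holds for $\mathbb E\,\mathbf t_c^T\mathbf r_c$, for every linear function $\mathbf t_c$ of $\varphi(c)$ with $\|\mathbf t_c\|_2\le1$.

Without a penalty, the dependence on $V$ cannot be improved.

**Proposition 6.** *For every $0<V\le d$, some language has a second-order point of $\mathcal L$ of width $d$, with mean squared logit $V$ and $\mathrm{err}_1=\frac14\sqrt{V/d}$.*

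*Proof.* Let $R=\sqrt{2V}$ and $\varepsilon=\sqrt{V/d}$. The contexts are uniform pairs $(\mathbf v,z)\in\{\pm1\}^d\times\{\pm1\}$. Two head tokens $\sigma=\pm1$ have probabilities $(1+\varepsilon\sigma z)/4$. The tail tokens $(j,s)\in[d]\times\{\pm1\}$ have probabilities $e^{Rsv_j}/(4d\cosh R)$.

Take $\mathbf x=R\mathbf v$, tail rows $s\mathbf e_j$ and zero head rows. Choose the biases so that the tail is exact and each head token receives $1/4$. The gradient vanishes, and $V$ and $\mathrm{err}_1$ are as claimed.

Consider any perturbation. Let $\mathbf w$ be half the difference between the changes in the two head rows. Write the change in the embedding as $\boldsymbol\xi_0(\mathbf v)+z\boldsymbol\xi(\mathbf v)$. The second derivative of the loss is the average variance, under $\mathbf q$, of the first-order change in the logits, minus $\varepsilon\,\mathbb E\,\mathbf w^T\boldsymbol\xi$.

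Since $\mathbf q$ does not depend on $z$, the variance splits into parts even and odd in $z$. The even part contributes at least $R^2\|\mathbf w\|^2/2$, from the head alone. The odd part $A\boldsymbol\xi$ has second moment $\|\boldsymbol\xi\|^2/(2d)$ and vanishes on half the mass, so it contributes at least $\mathbb E\|\boldsymbol\xi\|^2/(4d)$. The sum is at least $\varepsilon\|\mathbf w\|\,\mathbb E\|\boldsymbol\xi\|$, so the second derivative is nonnegative. $\square$

## 7 Conclusions

A narrow softmax layer may fit a language poorly and still be accurate on its most likely tokens. We have shown that minimizing cross-entropy achieves this for every language at most widths, with a worst-case top-$m$ error of order $\sqrt{m\log(N/d)/d}$. A frozen random OPM achieves $O(m\log N/d)$. Thus trained and random matrices, which [1] found to be similarly expressive, can behave very differently under training.

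The languages in our lower bounds are constructed, and we have not optimized the constants or tested how closely natural text approaches the worst case. One mathematical question remains open: whether the exceptional widths in Corollary 2 can actually occur. By Proposition 5, a minimizer could substantially exceed the square-root rate only by having large logits.
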